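\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\def\R{\mathbb{R}}
\def\Ac{\mathcal{A}}
\def\Bc{\mathcal{B}}
\def\Cc{\mathcal{C}}
\def\Ec{\mathcal{E}}
\def\Hc{\mathcal{H}^{n-1}}
\def\Kc{\mathcal{K}}
\def\Pc{\mathcal{P}}
\def\eps{\varepsilon}
\def\Div{\operatorname{div}}
\def\osc{\operatorname*{osc}}
\def\supp{\operatorname{supp}}
\def\ep{\hbox{ }\hfill$\Box$\medskip}

\begin{document}

\title{On the cube-root law for multidimensional\\ optimal switching with small costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider infinite horizon optimal switching among finitely many uniformly elliptic diffusions in $\R^n$, with constant switching costs of order $\eps$. The drift and the profit depend on the regime, and the volatility depends on it through a scalar factor, which is no restriction when $n=1$. For data in $C_b^{4,\alpha}$, we prove that the loss caused by the costs is $O(\eps^{2/3})$, and that it converges locally uniformly after division by $\eps^{2/3}$. The limit solves an elliptic equation whose source is a surface measure, with a density given by a one-dimensional switching problem. No transversality or regularity is assumed for the sets where the optimal regime changes. The order $\eps^{2/3}$ can fail for data in $C_b^{3,\alpha}$. Where exactly two regimes meet transversally, we also locate the hysteresis band, whose width is of order $\eps^{1/3}$.
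\end{abstract}

\vspace{5mm}

\noindent {\bf Key words:} Optimal switching, small switching costs, system of variational inequalities, smooth fit, hysteresis.

\vspace{3mm}

\noindent {\bf MSC Classification (2020):} 93E20, 60G40, 35R35, 35B25.

\section{Introduction}

We study a diffusion $X$ in $\R^n$ whose regime $I_t\in\{1,\dots,d\}$ is chosen by a controller:
\begin{equation}\label{sde}
dX_t = b_{I_t}(X_t)\,dt+\sigma_{I_t}(X_t)\,\Sigma(X_t)\,dW_t .
\end{equation}
The functions $\sigma_i$ are scalar, and the matrix $\Sigma$ is common to all regimes. The controller moves to regime $\iota_k$ at time $\tau_k$ and maximizes
\begin{equation}\label{gain}
\mathbb E\Big[\int_0^\infty e^{-\rho t}f_{I_t}(X_t)\,dt-\eps\sum_{k\ge1}e^{-\rho\tau_k}g_{\iota_{k-1}\iota_k}\Big].
\end{equation}
Let $v_i^\eps(x)$ be the value from state $x$ and regime $i$, and let $v(x)$ be the value when switching is free. We ask how much is lost because of small costs, and how they change the optimal policy.

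For $n=1$, Pham \cite{P} established the smooth-fit property of the value functions. This property leads to equations for the switching thresholds, which have been solved in several models, see \cite{LP}, \cite{PLZ} and \cite{BE}. In higher dimension the value functions are still $C^1$, see \cite{EF} and \cite{LB}, but smooth fit no longer reduces the problem to finitely many equations. We show that, for small costs, the one-dimensional problem governs the general one.

The convergence of $v_i^\eps$ to $v$ goes back to Evans and Friedman \cite{EF}. Barles and Jakobsen \cite{BJ} proved the rate $\eps^{1/3}$ in a setting wider than ours, with Lipschitz data and general, possibly degenerate, volatilities. For an entry and exit model on the line, Dixit \cite{D} expanded the smooth-fit equations and found a band of inaction of width $\eps^{1/3}$. This cube-root law suggests a loss of order $\eps^{2/3}$: a band of width $\delta$ wastes a profit of order $\delta^2$ and generates costs of order $\eps/\delta$. We prove that the loss is $O(\eps^{2/3})$ and identify the coefficient of $\eps^{2/3}$, for any $n$ and $d$, when (\ref{sde}) is uniformly elliptic and the data are in $C_b^{4,\alpha}$. We are not aware of an earlier proof of either statement in this generality.

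The heuristic argument presumes a smooth interface, crossed transversally by two regimes. The difficulty is that the data guarantee nothing of the kind. Regimes may tie on sets of positive volume, many of them may meet along one hypersurface, and the interfaces may be singular or have infinite area. Moreover, the functions that rank the regimes involve $\nabla v$. They are in general not $C^2$, because each interface creates a singularity of $v$, which perturbs the other interfaces. Our key estimate says that the part of the interfaces where the slope exceeds $\kappa$ has size $O(\kappa^{-\gamma})$ for some $\gamma<1/3$. This is what is needed, since a unit area with slope $\kappa$ costs about $\kappa^{1/3}\eps^{2/3}$.

The use of Taylor polynomials and of bounds on algebraic sets in this estimate is borrowed from Yomdin's quantitative Sard theory \cite{Y}. Here it has to be coupled with elliptic estimates at every scale. Cell problems are a familiar tool for small transaction costs, see \cite{ST} and \cite{AMS}, and their description by occupation measures appears in \cite{CRT}.

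Section 2 contains the assumptions and the results. Section 3 treats the variational inequalities and the cell problem, and Section 4 proves the estimate on the interfaces. The main results are proved in Section 5.

\section{Problem formulation and assumptions}

Let $n\ge1$, $d\ge2$ and $\rho>0$, and let $W$ be an $n$-dimensional Brownian motion. We make the following assumptions.

\vspace{2mm}

{\bf (H1)} \hspace{3mm} For some $\alpha\in(0,1)$, the functions $b_i$, $\sigma_i$, $\Sigma$, $f_i$ belong to $C_b^{4,\alpha}(\R^n)$.

\vspace{2mm}

{\bf (H2)} \hspace{3mm} For some $c>0$, we have $\sigma_i\ge c$ and $a:=\frac12\Sigma\Sigma^\top\ge c\,{\rm Id}$.

\vspace{2mm}

{\bf (H3)} \hspace{3mm} $g_{ii}=0$, $g_{ij}>0$ for $i\ne j$, and $g_{ik}\le g_{ij}+g_{jk}$.

\vspace{2mm}

\noindent Here $C_b^{4,\alpha}$ means that the derivatives of order $0$ to $4$ are bounded and uniformly $\alpha$-H\"older. A control consists of increasing stopping times $\tau_k\to\infty$ and of regimes $\iota_k$ known at time $\tau_k$. We set $\tau_0=0$, $\iota_0=i$, and $I_t=\iota_k$ on $[\tau_k,\tau_{k+1})$. Then $v_i^\eps(x)$ is the supremum of (\ref{gain}) with $X_0=x$. The continuation region of regime $i$ is
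\[
\Cc_i=\big\{v_i^\eps>\max_{j\ne i}(v_j^\eps-\eps g_{ij})\big\}.
\]

We divide the generator of regime $i$ by $\sigma_i^2$, and set
\[
\Delta_a\varphi={\rm tr}(aD^2\varphi),\qquad
\Bc_i\varphi=\sigma_i^{-2}(\rho\varphi-b_i\cdot\nabla\varphi),\qquad
\Ac_i=-\Delta_a+\Bc_i .
\]
The value $v$ with free switching is the bounded solution of the Bellman equation, see \cite{K}. In our notation this equation reads
\begin{equation}\label{bellman}
-\Delta_a v=\max_i F_i,\qquad F_i:=\sigma_i^{-2}f_i-\Bc_i v .
\end{equation}
It is semilinear, so interior estimates bound $v$ in $W^{3,s}$ uniformly on unit balls, for every $s<\infty$. In particular $v\in C_b^2$ and $F_i\in C_b^{1,1/2}\cap W^{2,s}_{loc}$. The deficit of regime $i$ and the set of optimal regimes are
\[
q_i=\max_jF_j-F_i=\Ac_iv-\sigma_i^{-2}f_i,\qquad J(x)=\{i:\ q_i(x)=0\}.
\]

Let $\Gamma$ be the set of points $x$ at which the convex hull of $\{\nabla F_j(x):j\in J(x)\}$ is a segment of positive length. For $x\in\Gamma$, choose $j_+,j_-\in J(x)$ whose gradients are the endpoints. Put $p=F_{j_+}-F_{j_-}$, and define $\theta_j\in[0,1]$ and $D>0$ by
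\begin{equation}\label{slopes}
\nabla F_j(x)=\nabla F_{j_-}(x)+\theta_j\nabla p(x)\quad (j\in J(x)),\qquad D=(\nabla p\cdot a\nabla p)(x).
\end{equation}
Let $\Kc=\{w\in\R^d: w_i-w_j\le g_{ij}\mbox{ for all }i,j\}$. Let $\Omega$ be the set of smooth maps $\omega:\R\to\Kc$ whose derivative has compact support. We define
\begin{equation}\label{defh}
h(x)=\frac1{|\nabla p(x)|}\,\sup_{\omega\in\Omega}\int_\R\min_{j\in J(x)}\big\{t^+-\theta_jt+D\,\omega_j''(t)\big\}\,dt .
\end{equation}
Exchanging $j_+$ and $j_-$ amounts to changing $t$ into $-t$, so $h$ is well defined. We shall see that it is finite, nonnegative and Borel. Let $\mu$ be the measure $h\,1_\Gamma\,d\Hc$, where $\Hc$ is the Hausdorff measure. We can now state the main result.

\begin{Theorem}\label{main}
Under {\bf (H1)}, {\bf (H2)} and {\bf (H3)}, there is a constant $C$ such that
\begin{equation}\label{rate}
0\le v-v_i^\eps\le C\eps^{2/3}\quad\mbox{on }\R^n,\qquad 0<\eps\le1,\quad 1\le i\le d.
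\end{equation}
The measure $\mu$ is locally finite, and the equation
\begin{equation}\label{limit}
-\Delta_au+\max_{j\in J(x)}\Bc_ju=\mu
\end{equation}
has a unique bounded continuous weak solution $u\in H^1_{loc}(\R^n)$. For every $i$,
\[
\eps^{-2/3}(v-v_i^\eps)\longrightarrow u\qquad\mbox{as }\eps\to0,
\]
locally uniformly and in $H^1_{loc}$.
\end{Theorem}

The maximum in (\ref{limit}) means that, among tied regimes, the controller picks the one that minimizes the future loss. Where two regimes meet transversally, the density is explicit and we obtain Dixit's law for the policy.

\begin{Theorem}\label{band}
Assume {\bf (H1)}, {\bf (H2)} and {\bf (H3)}. Let $J(x_0)=\{i,j\}$, suppose that $\xi=\nabla(F_i-F_j)(x_0)\neq0$, and put
\[
t_*=\Big(\frac34\,(g_{ij}+g_{ji})\,|\Sigma(x_0)^\top\xi|^2\Big)^{1/3}.
\]
Then $h(x_0)=t_*^2/(2|\xi|)$, and $u>0$ on $\R^n$. Let $Y$ be a compact subset of $\{y:|\xi\cdot y|\ne t_*\}$. For $\eps$ small and all $y\in Y$, the point $x=x_0+\eps^{1/3}y$ satisfies
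\[
\begin{array}{ll}
v_j^\eps(x)=v_i^\eps(x)-\eps g_{ji} & \mbox{if }\ \xi\cdot y>t_*,\\[1mm]
x\in\Cc_i\cap\Cc_j & \mbox{if }\ |\xi\cdot y|<t_*,\\[1mm]
v_i^\eps(x)=v_j^\eps(x)-\eps g_{ij} & \mbox{if }\ \xi\cdot y<-t_* .
\end{array}
\]
\end{Theorem}

Finally, the smoothness in {\bf (H1)} cannot be lowered below four derivatives.

\begin{Proposition}\label{counter}
Let $n=1$, $d=2$, $b_i=0$, $\sigma_i=\Sigma=1$, $f_2=0$, and assume {\bf (H3)}. For each $\alpha\in(0,1)$ there is $f_1\in C_b^{3,\alpha}(\R)$ such that $\eps^{-2/3}(v-v_i^\eps)(x)\to\infty$ for all $x$ and $i$.
\end{Proposition}

\begin{Remark}{\rm
We do not treat data of class exactly $C^4$, nor volatility matrices that are not proportional. In the latter case the Bellman equation is fully nonlinear, and the factor $r$ gained in (\ref{approx}) below is lost.}
\end{Remark}

From now on $\delta=\eps^{1/3}\le1$. Balls are closed, and $N_r(E)$ is the closed $r$-neighborhood of a set $E$. The letters $C,c$ denote positive constants independent of $\eps$. We may suppose $n\ge2$, by adding if necessary a coordinate on which the data do not depend.

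\section{System of variational inequalities and one-dimensional cell problem}

We work with the rescaled losses
\[
U_i=\delta^{-2}(v-v_i^\eps).
\]
Part (a) of the next lemma is classical. Part (b) is the partition property and the smooth fit of \cite{P}, in dimension $n$.

\begin{Lemma}\label{system}
{\rm (a)} Each $U_i$ is nonnegative, bounded, and in $W^{2,s}_{loc}$ for all $s<\infty$. We have $U_i-U_j\le\delta g_{ij}$, and $\Ac_iU_i\le\delta^{-2}q_i$ a.e., with equality on $\Cc_i$.

{\rm (b)} For all $x$ and $i$ there is $j$, possibly equal to $i$, such that $x\in\Cc_j$ and $U_i(x)=U_j(x)+\delta g_{ij}$. For this $j$ we have $\nabla U_i(x)=\nabla U_j(x)$ and, for a.e. $x$,
\begin{equation}\label{pointwise}
-\Delta_aU_i=\delta^{-2}q_j-\Bc_jU_j,\qquad\mbox{hence}\qquad \Ac_jU_i\ge0 .
\end{equation}

{\rm (c)} If $w\in C^2(\R^n;\Kc)$, then $Z=\min_j(U_j-\delta w_j)$ satisfies, in the sense of distributions,
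\[
-\Delta_aZ\ge\min_j\big(\delta^{-2}q_j+\delta\Delta_aw_j-\Bc_jU_j\big).
\]
\end{Lemma}
{\bf Proof.} (a) The $v_i^\eps$ are bounded, continuous and at most $v$. By dynamic programming, $v_i^\eps$ solves the obstacle problem for $\Ac_i$ with right-hand side $\sigma_i^{-2}f_i$ and obstacle $\max_{j\neq i}(v_j^\eps-\eps g_{ij})$. Near a given point $x_0$, only the regimes $j$ with $v_j^\eps(x_0)>v_i^\eps(x_0)$ can make this constraint binding. By the Lewy--Stampacchia inequality, the solution of an obstacle problem is in $W^{2,s}_{loc}$ when the obstacle is a finite maximum of $W^{2,s}$ functions, see \cite{T}. Treating the regimes in decreasing order of $v_i^\eps(x_0)$ gives the regularity. The other assertions restate the obstacle problem.

(b) Among the $j$ with $U_i(x)=U_j(x)+\delta g_{ij}$, take one with the smallest $U_j(x)$. If $x\notin\Cc_j$, then $U_j(x)=U_k(x)+\delta g_{jk}$ for some $k\ne j$. By the triangle inequality $k$ is also a candidate, and $U_k(x)<U_j(x)$, a contradiction. The function $U_i-U_j$ has a maximum at $x$, so its gradient vanishes there. Its Hessian vanishes a.e. on each level set. This gives (\ref{pointwise}), the last inequality coming from $U_j(x)\le U_i(x)$.

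(c) Suppose that $i$ attains the minimum defining $Z(x)$. Then so does the regime $j$ given by (b), because $w_i-w_j\le g_{ij}$. All minimizing functions have the same Hessian for a.e. $x$. By concavity of the minimum (Kato's inequality), the distribution $-\Delta_aZ$ dominates the common value of $-\Delta_a(U_j-\delta w_j)$. We evaluate this value at a minimizer $j$ with $x\in\Cc_j$.
\ep

We now give a second formula for $h$. For $\zeta\in\R^d$ with zero sum, let
\[
\|\zeta\|_g=\max_{w\in\Kc}\ \zeta\cdot w .
\]
This function is sublinear, and $c|\zeta|\le\|\zeta\|_g\le C|\zeta|$. Let $\Pi$ be the set of probability vectors in $\R^d$, with vertices $e_1,\dots,e_d$.

For given $(J,j_+,j_-)$, we call {\it stratum} the Borel set of all $x\in\Gamma$ such that $J(x)=J$ and $j_\pm$ give the endpoints of the segment. Finitely many strata cover $\Gamma$, and each lies in a $C^1$ hypersurface $\{p=0,\nabla p\ne0\}$. A {\it profile} for a stratum is a smooth map $\pi:\R\to\Pi$ such that $\pi_j=0$ for $j\notin J$, and $\pi=e_{j_\pm}$ near $\pm\infty$. Its energy at $x$ is
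\[
\Ec_x(\pi)=\frac1{|\nabla p(x)|}\int_\R\Big[\sum_{j\in J}\pi_j(t)(t^+-\theta_jt)+D\,\|\pi''(t)\|_g\Big]dt .
\]

\begin{Lemma}\label{dual}
On each stratum, $h(x)=\inf_\pi\Ec_x(\pi)$, and $h$ is continuous.
\end{Lemma}
{\bf Proof.} This is a minimax argument, given in the appendix.
\ep

\begin{Remark}{\rm
These are two dual forms of a stationary switching problem for a one-dimensional Brownian motion with linear profits $\theta_jt$. One may read $\pi_j(t)$ as the probability of being in regime $j$ at position $t$. The first term of $\Ec_x$ is then the wasted profit, and the second is the least switching cost that maintains this distribution.}
\end{Remark}

\section{The size of the interfaces}

Let $\Pc$ be the set of differences $F_i-F_j$, $1\le i,j\le d$. For a ball $B$, put
\[
\Theta(B)=\max\Big\{\sup_B|p|:\ p\in\Pc,\ p\mbox{ vanishes somewhere in }B\Big\}.
\]
This quantity increases with $B$, and $\Theta(B(x,r))\le Cr$. By the intermediate value theorem,
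\begin{equation}\label{deficit}
q_j\le\Theta(B)\ \mbox{ on }B,\qquad\mbox{whenever $j\in J(y)$ for some $y\in B$.}
\end{equation}

\begin{Proposition}\label{packing}
There are $\gamma\in(0,1/3)$ and $C$ such that, for all $x_0\in\R^n$, $r,R\in(0,1]$ and $\kappa>0$,
\[
\big|\{x\in B(x_0,R):\ \Theta(B(x,r))>\kappa r\}\big|\le C\kappa^{-\gamma}\,r\,R^{n-1}.
\]
\end{Proposition}
{\bf Proof.} Put $\gamma_0=1/(3+\alpha)$, fix $\gamma\in(\gamma_0,1/3)$, and let $\eta=(\gamma-\gamma_0)/2$. We divide a cube $Q$ of side $r\le1$ into $M^n$ children $Q'$ of side $r'=r/M$. The integer $M\ge4$ is chosen in Step 4. Until then, only constants written $C_M$ depend on it. Let $x_Q$ be the center of $Q$ and $B_Q=B(x_Q,4\sqrt n\,r)$, so that $B_{Q'}\subset\frac12B_Q$. Write $\Theta_Q=\Theta(B_Q)$.

\vspace{2mm}

\noindent{\bf 1.} {\it Replacement by a single regime.} Choose $j_Q\in J(x_Q)$. Let $v_Q$ solve $\Ac_{j_Q}v_Q=\sigma_{j_Q}^{-2}f_{j_Q}$ in $B_Q$, with $v_Q=v$ on $\partial B_Q$. Then $\Ac_{j_Q}(v-v_Q)=q_{j_Q}$. By (\ref{deficit}), the maximum principle and the interior gradient estimate,
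\begin{equation}\label{replace}
|v-v_Q|\le Cr^2\Theta_Q\ \mbox{ on }B_Q,\qquad |\nabla(v-v_Q)|\le Cr\Theta_Q\ \mbox{ on }\tfrac12B_Q .
\end{equation}
Let $T_Q=1+\|v_Q\|_{C^{5,\alpha}(\frac12B_Q)}$, with the unscaled norm. For $p=F_i-F_j$, let $p_Q$ be the same expression with $v$ replaced by $v_Q$. On $\frac12B_Q$ we have
\begin{equation}\label{approx}
|p-p_Q|\le Cr\Theta_Q,\qquad \|p_Q\|_{C^{4,\alpha}}\le CT_Q .
\end{equation}
We shall follow the two quantities
\[
\beta_Q=\Theta_Q/r,\qquad t_Q=r^{3+\alpha}T_Q .
\]
Both are bounded uniformly in $Q$. For $t_Q$, subtract from $v_Q$ the first-order Taylor polynomial of $v$ at $x_Q$. The difference is $O(r^2)$ on $B_Q$, and its image under $\Ac_{j_Q}$ is bounded in $C^{3,\alpha}$. The scaled Schauder estimate then gives $T_Q\le Cr^{-3-\alpha}$.

\vspace{2mm}

\noindent{\bf 2.} {\it Recursion for $t_Q$.} Let $Q'$ be a child, $y=v_{Q'}-v_Q$, and $p=F_{j_{Q'}}-F_{j_Q}$. Then $\Ac_{j_{Q'}}y=p_Q$ in $B_{Q'}$. Since $p(x_Q)\le0\le p(x_{Q'})$, the function $p$ vanishes in $B_Q$. So (\ref{replace}) and (\ref{approx}) give $|p_Q|\le C\Theta_Q$ and $|y|\le Cr^2\Theta_Q$ on $B_{Q'}$. By interpolation, the $C^{3,\alpha}$ norm of $p_Q$ on $B_{Q'}$, scaled to unit size, is at most $C(\Theta_Q+(r')^{4+\alpha}T_Q)$. The Schauder estimate yields
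\[
\|y\|_{C^{5,\alpha}(\frac12B_{Q'})}\le C_Mr^{-3-\alpha}\Theta_Q+Cr'T_Q .
\]
For small $r$ we deduce $t_{Q'}\le2M^{-3-\alpha}t_Q+C_Mr\beta_Q$. Since $\gamma_0(3+\alpha)=1$,
\begin{equation}\label{rect}
M^{1-n}\sum_{Q'}t_{Q'}^{\gamma_0}\le2\,t_Q^{\gamma_0}+C_Mr^{\gamma_0}\beta_Q^{\gamma_0}.
\end{equation}

\noindent{\bf 3.} {\it Recursion for $\beta_Q$.} We use Wongkew's theorem \cite{W}: within a ball of radius $R$, the $r$-neighborhood of the zero set of a nonzero polynomial has volume at most $CrR^{n-1}$ for $r\le R$, where $C$ depends only on $n$ and the degree.

Fix $p\in\Pc$ vanishing somewhere in $B_Q$. No other $p$ contributes to any $\Theta_{Q'}$. Let $P$ be the Taylor polynomial of degree four of $p_Q$ at $x_Q$. On $\frac12B_Q$, (\ref{approx}) gives
\[
|p-P|\le e:=Cr(r\beta_Q+t_Q).
\]
Thus $|P|\le\Theta_Q+e$ there, and $|\nabla P|\le C(\Theta_Q+e)/r$ by equivalence of norms on polynomials. If $p$ vanishes in $B_{Q'}$, there are two cases.

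$\star$ If $|P|\le e$ on all of $B_{Q'}$, then $|p|\le2e$ on $B_{Q'}$.

$\star$ Otherwise $P$ is not constant, and $B_{Q'}$ meets $\{P^2=e^2\}$. This happens for at most $CM^{n-1}$ children. For each of them, $|p|\le2e+C(\Theta_Q+e)/M$ on $B_{Q'}$.

\noindent Summing over the children and over $p$, we obtain, with $C_0$ independent of $M$,
\begin{equation}\label{recb}
M^{1-n}\sum_{Q'}\beta_{Q'}^{\gamma_0}\le C_0\beta_Q^{\gamma_0}+C_M\big(r^{\gamma_0}\beta_Q^{\gamma_0}+t_Q^{\gamma_0}\big).
\end{equation}

\noindent{\bf 4.} {\it Iteration.} Fix $M$ with $M^\eta\ge C_0+3$. Take the same $C_M$ in (\ref{rect}) and (\ref{recb}), and put $\Phi_Q=\beta_Q^{\gamma_0}+C_Mt_Q^{\gamma_0}$. There is $r_0>0$ such that, for $r\le r_0$,
\[
M^{1-n}\sum_{Q'}\Phi_{Q'}\le(C_0+3)\Phi_Q\le M^\eta\Phi_Q .
\]
Fix a cube of side $R\le r_0$. Let $\nu(r,\kappa)$ be the number of its descendants $Q$ of side $r$ with $\beta_Q>\kappa$. Since $\Phi$ is bounded, iteration and Chebyshev's inequality give
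\begin{equation}\label{lossy}
\nu(r,\kappa)\le C\kappa^{-\gamma_0}(R/r)^{n-1+\eta}.
\end{equation}

\noindent{\bf 5.} {\it Removal of the exponent $\eta$.} We claim that, for $\kappa\le1$,
\begin{equation}\label{count}
\nu(r,\kappa)\le C\kappa^{-\gamma}(R/r)^{n-1}.
\end{equation}
Let $c_0>0$ be a small constant. If $r>c_0\kappa^2$, then (\ref{count}) follows from (\ref{lossy}). Otherwise let $r_*\ge r$ be the largest of the numbers $R,R/M,R/M^2,\dots$ that is at most $c_0\kappa^2$. Then $(R/r_*)^\eta\le C\kappa^{-2\eta}$.

Let $Q$ have side $r$ and $\beta_Q>\kappa$, and let $Q_*$ be its ancestor of side $r_*$. Some $p\in\Pc$ vanishes in $B_Q$ and has, at some point of $B_Q$, a gradient $\xi$ with $|\xi|\ge\kappa/(8\sqrt n)$. Since $\nabla p$ is $1/2$-H\"older, $|\nabla p-\xi|\le|\xi|/10$ on $B_{Q_*}$ if $c_0$ is small. Hence $\beta_{Q_*}>c\kappa$, and the zeros of $p$ in $B_{Q_*}$ lie on a $1$-Lipschitz graph. Such a graph meets $B_Q$ for at most $C(r_*/r)^{n-1}$ descendants $Q$ of $Q_*$ of side $r$. Therefore
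\[
\nu(r,\kappa)\le C(r_*/r)^{n-1}\nu(r_*,c\kappa),
\]
and (\ref{lossy}) proves the claim.

To conclude, note that the set in the proposition is empty for large $\kappa$ and decreases with $\kappa$. So we may take $\kappa\le1$. By covering, we may take $R\le r_0$, and the case $r\ge R$ is trivial. For $r<R$, cover $B(x_0,R)$ by $2^n$ cubes of side $R$, and use their descendants whose side lies in $[r,Mr)$. If $x\in Q$ and $\Theta(B(x,r))>\kappa r$, then $\beta_Q>\kappa/M$. So (\ref{count}) gives the result.
\ep

We use this estimate to assign regimes to points. Define a local length scale by
\[
\ell(x)=\sup\big\{r\in(0,\delta^{1/4}]:\ r^2\,\Theta(B(x,r))\le\delta^3\big\}.
\]
We have $\ell\ge c\delta$, and $\ell$ is $1$-Lipschitz by the monotonicity of $\Theta$.

\begin{Lemma}\label{crude}
For every ball $B$ of radius $R\le1$ and every $L\ge1$,
\begin{equation}\label{morrey}
\int_B\frac{\delta}{\ell^2}\le CR^{n-1},\qquad
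\int_{B\cap\{\ell\ge L\delta\}}\frac{\delta}{\ell^2}\le C\big(L^{3\gamma-1}+\delta^{1/2}\big)R^{n-1}.
\end{equation}
Moreover, for each $\psi\in C_c(\R^n;\R^d)$ there are smooth maps $m^0:\R^n\to\Pi$, depending on $\eps$, such that
\begin{equation}\label{m0}
\delta^{-3}\,m^0\cdot q+|\nabla m^0|^2+|D^2m^0|\le C\ell^{-2},
\end{equation}
and $m^0(x)\cdot\psi(x)\ge\max_{j\in J(x)}\psi_j(x)-o(1)$ uniformly in $x$ as $\eps\to0$.
\end{Lemma}
{\bf Proof.} For $r\le\delta^{1/4}$, Proposition \ref{packing} with $\kappa=(\delta/r)^3$ gives
\[
|B\cap\{\ell<r\}|\le C(r/\delta)^{3\gamma}rR^{n-1}.
\]
So the set $\{r/2\le\ell<r\}$ contributes at most $C(r/\delta)^{3\gamma-1}R^{n-1}$ to the integrals. The set $\{\ell=\delta^{1/4}\}$ contributes at most $C\delta^{1/2}R^n$. Since $3\gamma<1$ and $\ell\ge c\delta$, summing over dyadic values of $r$ proves (\ref{morrey}).

As $\ell$ is positive and Lipschitz, there is a smooth partition of unity $(\chi_k)$ with bounded overlap, supported in balls $B_k=B(x_k,\ell(x_k)/2)$, and with $|\nabla\chi_k|^2+|D^2\chi_k|\le C\ell^{-2}$, see \cite[Theorem 1.4.10]{H}. Among the regimes in $\bigcup_{y\in B_k}J(y)$, let $j_k$ maximize $\psi_j(x_k)$. Put $m^0=\sum_k\chi_ke_{j_k}$. By (\ref{deficit}), $q_{j_k}\le\Theta(B_k)\le C\delta^3\ell^{-2}$ on $B_k$, which gives (\ref{m0}). The last assertion follows from $\ell\le\delta^{1/4}$ and the uniform continuity of $\psi$.
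\ep

\section{The cube-root law}

We first prove the bound (\ref{rate}) and compactness. We then identify the limit by two inequalities. Call {\it mixed operator} any $\Ac=\sum_jm_j\Ac_j$ with $m:\R^n\to\Pi$ measurable. These operators can be written in divergence form, with uniformly bounded coefficients and a zero-order coefficient at least $c>0$.

\begin{Lemma}\label{maxp}
Let $\Ac$ be a mixed operator, and let $V\in H^1_{loc}$ be bounded and continuous. Suppose that on each unit ball $\Ac V\le\Div G$ for some field $G$ with $\|G\|_{L^{2n}}\le k$. Then $V\le Ck$.
\end{Lemma}
{\bf Proof.} Let $S=\sup V^+$. For a small constant $\tau>0$ and any $x_0$, the function $H=S(1-\tau+\tau|x-x_0|^2)$ satisfies $\Ac H\ge0$ in $B(x_0,1)$, and $H\ge V$ on the boundary. The maximum principle \cite[Theorem 8.16]{GT} gives $V(x_0)\le(1-\tau)S+Ck$. Hence $\tau S\le Ck$.
\ep

\begin{Lemma}\label{compact}
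We have $0\le U_i\le C$. Every sequence $\eps\to0$ has a subsequence along which all the $U_i$ converge to one continuous function $u$, locally uniformly and in $H^1_{loc}$.
\end{Lemma}
{\bf Proof.} Take $m=m^0$ from Lemma \ref{crude}, with $\psi=0$. Put $\Ac=\sum m_j\Ac_j$, $\bar U=\sum m_jU_j$, and $w_j=(U_j-\bar U)/\delta$. By Lemma \ref{system}(a), $|w_j|\le C$ and
\[
\Ac\bar U\le\delta^{-2}m\cdot q+\delta\sum_jm_j\Delta_aw_j-\delta\sum_jm_j\Bc_jw_j .
\]
Since $\sum m_jw_j=0$, we have
\[
\sum_jm_j\Delta_aw_j=-2\sum_ja\nabla m_j\cdot\nabla w_j-\sum_jw_j\Delta_am_j .
\]
We write each term containing $\nabla w_j$ as a divergence plus a term without derivatives of $w_j$. By (\ref{m0}) and $c\delta\le\ell\le1$, this gives
\[
\Ac\bar U\le C\delta\ell^{-2}+\Div G_0,\qquad |G_0|\le C\delta(1+|\nabla m|)\le C .
\]
On a unit ball $B$, the function $\delta\ell^{-2}$ is the divergence of the gradient of the Newtonian potential of $\delta\ell^{-2}1_B$. By the first bound in (\ref{morrey}) and \cite[Lemma 7.20]{GT}, this gradient is bounded in $L^{2n}(B)$, uniformly in $B$ and $\eps$. Lemma \ref{maxp} gives $\bar U\le C$, and so $U_i\le C$.

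By (\ref{pointwise}), $U_i$ is a supersolution for a mixed operator. For $R\le1/4$, apply the weak Harnack inequality \cite[Theorem 8.18]{GT} to $U_i-\inf_{B_{4R}}U_i$ and to $\sup_{B_{4R}}\bar U-\bar U$, on concentric balls. Adding the two inequalities and using $|U_i-\bar U|\le C\delta$, we get
\[
\osc_{B_R}U_i\le(1-c)\osc_{B_{4R}}U_i+C(R^{1/2}+\delta).
\]
By iteration, $\osc_{B_R}U_i\le C(R^{c}+\delta)$. So a subsequence converges locally uniformly, and the limit does not depend on $i$.

Finally, (\ref{pointwise}) gives $-\Delta_aU_i\ge-C(1+|\nabla U_i|)$. Testing with $\chi^2(\sup U_i-U_i)$, for a cutoff $\chi$, bounds $U_i$ in $H^1_{loc}$. The same one-sided inequality then bounds $\Div(a\nabla U_i)$ in $L^1_{loc}$. If $V$ is the difference of two terms of the subsequence, integration by parts gives $\int\chi^2|\nabla V|^2\le C\sup_{\supp\chi}|V|$. This proves convergence in $H^1_{loc}$.
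\ep

We fix such a subsequence, and define the distribution
\[
\lambda=-\Delta_au+\max_{j\in J(x)}\Bc_ju .
\]
Our goal is to show that $\lambda=\mu$.

\begin{Lemma}\label{lower}
The distribution $\lambda$ is a nonnegative Radon measure, and $\lambda\ge\mu$.
\end{Lemma}
{\bf Proof.} {\bf 1.} Let $R_\eps=\sum_j|\Bc_jU_j|$, which converges in $L^2_{loc}$. By (\ref{pointwise}),
\[
-\Delta_aU_1\ge\min_j(\delta^{-2}q_j-\Bc_jU_j).
\]
The right-hand side is bounded by $R_\eps$ in absolute value, and tends locally in measure to $-\max_{j\in J(x)}\Bc_ju$. Hence $\lambda\ge0$. The nonnegative functions $\lambda_\eps=-\Delta_aU_1+R_\eps$ converge vaguely to the sum of $\lambda$ and an $L^2_{loc}$ function.

\vspace{2mm}

\noindent{\bf 2.} Let $\chi\ge0$ be smooth, radial, radially nonincreasing and supported in the unit ball, with integral $1$ on hyperplanes through $0$. For $z\in\Gamma$ and an integer $L\ge1$, put
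\[
\Lambda_{\eps,L}(z)=(L\delta)^{1-n}\int\chi\Big(\frac{x-z}{L\delta}\Big)\lambda_\eps(x)\,dx\ \ge0 .
\]
Use the notation (\ref{slopes}) at $z$, and let $\xi=\nabla p(z)$. Given $\omega\in\Omega$, apply Lemma \ref{system}(c) with $w(x)=\omega(\xi\cdot(x-z)/\delta)$. At $x=z+\delta y$ we find
\[
-\Delta_aZ+R_\eps\ge\delta^{-1}\min_j\big\{\delta^{-1}q_j(x)+(\xi\cdot a(x)\xi)\,\omega_j''(\xi\cdot y)\big\}.
\]
Uniformly for $|y|\le L$, the quantity $\delta^{-1}q_j(z+\delta y)$ tends to $(\xi\cdot y)^+-\theta_j\,\xi\cdot y$ if $j\in J(z)$, and to $+\infty$ otherwise. So the minimum tends to $\Psi(\xi\cdot y)$, where $\Psi$ is the integrand in (\ref{defh}). The function $\Psi$ has compact support.

We also have $|Z-U_1|\le C_\omega\delta$. After two integrations by parts, replacing $U_1$ by $Z$ changes $\Lambda_{\eps,L}(z)$ by at most $C_\omega/L$ when $L\delta\le1$. Therefore
\[
\liminf_{\eps\to0}\Lambda_{\eps,L}(z)\ge L^{1-n}\int\chi(y/L)\Psi(\xi\cdot y)\,dy-\frac{C_\omega}L .
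\]
As $L\to\infty$, the right-hand side tends to $|\xi|^{-1}\int\Psi$. Taking the supremum over $\omega$ gives
\begin{equation}\label{density}
\liminf_{L\to\infty}\ \liminf_{\eps\to0}\ \Lambda_{\eps,L}(z)\ge h(z).
\end{equation}

\noindent{\bf 3.} Let $E$ be a compact subset of a stratum. The integral of $\chi$ on any affine hyperplane is at most $1$, and $E$ lies in a $C^1$ hypersurface. Hence, uniformly in $x$ as $r\to0$,
\[
r^{1-n}\int_E\chi\Big(\frac{x-z}r\Big)d\Hc(z)\le(1+o(1))\,1_{N_r(E)}(x).
\]
Since $E$ has zero volume, Fubini's theorem and Step 1 give $\limsup_\eps\int_E\Lambda_{\eps,L}\,d\Hc\le\lambda(E)$. By (\ref{density}) and Fatou's lemma, applied twice, $\mu(E)\le\lambda(E)$. Each stratum has $\sigma$-finite $\Hc$ measure, so inner regularity yields $\mu\le\lambda$.
\ep

For the opposite inequality, we improve $m^0$ near the interfaces by inserting almost optimal profiles.

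\begin{Lemma}\label{recovery}
Let $0\le\varphi\in C_c^\infty(\R^n)$, $\psi\in C_c(\R^n;\R^d)$ and $\eta>0$. There are maps $m=m^\eps\in W^{2,2}_{loc}(\R^n;\Pi)$ such that, as $\eps\to0$,
\begin{align}
&\limsup\int\varphi\,\big(\delta^{-2}m\cdot q+\delta\|\Delta_am\|_g\big)\le\int\varphi\,d\mu+\eta,\label{r1}\\
&\liminf\int\varphi\,m\cdot\psi\ge\int\varphi\max_{j\in J(x)}\psi_j,\qquad
\delta\int_{\supp\varphi}|\nabla m|\to0 .\label{r2}
\end{align}
\end{Lemma}
{\bf Proof.} {\bf 1.} Fix a ball $O\supset N_1(\supp\varphi)$ and $L\ge1$. Let
\[
\Gamma_L=\bigcup_{p\in\Pc}\big\{x\in O:\ p(x)=0,\ |\nabla p(x)|\ge L^{-3}/4\big\}.
\]
If $\eps$ is small and $\ell(x)<L\delta$, some $p\in\Pc$ vanishes in $B(x,L\delta)$ and has $\sup|p|>\delta/L^2$ on this ball. Its gradient then exceeds $L^{-3}/2$ somewhere in the ball. By uniform continuity of $\nabla p$, for small $\eps$,
\begin{equation}\label{incl}
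\{\ell<L\delta\}\cap\supp\varphi\subset N_{L\delta}(\Gamma_L).
\end{equation}
The set $\Gamma_L$ is a finite union of compact subsets of $C^1$ hypersurfaces. By \cite[Theorem 3.2.39]{F}, every compact $E\subset\Gamma_L$ satisfies
\begin{equation}\label{mink}
\lim_{r\to0}|N_r(E)|/(2r)=\Hc(E)<\infty .
\end{equation}

Call $x$ {\it flat} if the vectors $\nabla F_j(x)$, $j\in J(x)$, are all equal. At a point that is neither flat nor in $\Gamma$, two functions of $\Pc$ vanish with independent gradients. Such points lie in finitely many submanifolds of codimension two, so they are $\Hc$-negligible.

Fix $\eta'>0$. By Lemma \ref{dual} and inner regularity, there are finitely many disjoint compact sets $E_k\subset\Gamma_L$, $k\ge1$, with the following properties. Their union $E$ satisfies $\Hc(\Gamma_L\setminus E)\le\eta'$, the set $J(x)$ is constant on each $E_k$, and each $E_k$ is of one of two kinds.

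$\star$ All points of $E_k$ are flat. We then put $m^k=e_j$, for some $j$ optimal on $E_k$.

$\star$ The set $E_k$ lies in one stratum, and one profile $\pi$ satisfies $\Ec_x(\pi)\le h(x)+\eta'$ on $E_k$. We then put $m^k=\pi(p/\delta)$, where $p=F_{j_+}-F_{j_-}$.

\vspace{2mm}

\noindent{\bf 2.} Fix $L'\ge L$, and let $V_k=N_{2L'\delta}(E_k)$. These sets have volume $O(\delta)$, and they are disjoint for small $\eps$. We claim that
\begin{equation}\label{local}
\limsup_{\eps\to0}\int_{V_k}\varphi\,\big(\delta^{-2}m^k\cdot q+\delta\|\Delta_am^k\|_g\big)\le\int_{E_k}\varphi\,d\mu+\eta'\int_{E_k}\varphi\,d\Hc .
\end{equation}
In the flat case $m^k\cdot q=o(\delta)$ on $V_k$, so the left-hand side is zero.

In the second case, extend the $\theta_j$ continuously from $E_k$ to $\R^n$, with values in $[0,1]$ and with $\theta_{j_+}=1$, $\theta_{j_-}=0$. The regimes outside $J$ are not optimal near $E_k$. A first-order expansion at the nearest point of $E_k$ gives $q_j=p^+-\theta_jp+o(\delta)$, uniformly on $V_k$, for $j\in J$. Also,
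\[
\delta\Delta_am^k=\delta^{-1}(\nabla p\cdot a\nabla p)\,\pi''(p/\delta)+\pi'(p/\delta)\,\Delta_ap ,
\]
and $\int_{V_k}|\Delta_ap|\to0$. So the integral in (\ref{local}) is at most $\delta^{-1}\int_{V_k}\varphi(x)\,e(x,p(x)/\delta)\,dx+o(1)$, where
\[
e(x,t)=\sum_{j\in J}\pi_j(t)\big(t^+-\theta_j(x)t\big)+(\nabla p\cdot a\nabla p)(x)\,\|\pi''(t)\|_g .
\]
This function is continuous and nonnegative, and it vanishes for large $|t|$. Let $0\le\chi\le1$ be continuous, equal to $1$ near $E_k$, and compactly supported in $\{\nabla p\ne0\}$. By the coarea formula,
\[
\delta^{-1}\int\chi\varphi\,e(x,p/\delta)\,dx\longrightarrow\int_{\{p=0\}}\frac{\chi\varphi}{|\nabla p|}\int_\R e(x,t)\,dt\,d\Hc .
\]
Letting $\chi$ decrease to $1_{E_k}$ proves (\ref{local}).

\vspace{2mm}

\noindent{\bf 3.} Take smooth cutoffs $0\le\zeta_k\le1$, equal to $1$ on $N_{L'\delta}(E_k)$ and supported in $V_k$, with $|\nabla\zeta_k|^2+|D^2\zeta_k|\le C(L'\delta)^{-2}$. With $m^0$ from Lemma \ref{crude}, set
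\[
m=\sum_{k\ge1}\zeta_km^k+\Big(1-\sum_{k\ge1}\zeta_k\Big)m^0 .
\]
By sublinearity of $\|\cdot\|_g$ and by (\ref{m0}), the integral in (\ref{r1}) exceeds the sum of the integrals in (\ref{local}) by at most
\begin{equation}\label{errors}
C\int_{\supp\varphi\setminus N_{L'\delta}(E)}\frac\delta{\ell^2}
+C\delta\sum_k\int\big(|D^2\zeta_k|+|\nabla\zeta_k|^2+|\nabla\zeta_k||\nabla m^k|\big).
\end{equation}
Here we used $2|\nabla\zeta_k||\nabla m^0|\le|\nabla\zeta_k|^2+|\nabla m^0|^2$ at points where $\nabla\zeta_k\neq0$.

Split the first integral according to whether $\ell\ge L\delta$. On $\{\ell\ge L\delta\}$ use (\ref{morrey}). By (\ref{incl}), the remaining part of the domain lies in $N_{L\delta}(\Gamma_L)\setminus N_{L\delta}(E)$, and there the integrand is at most $C/\delta$. By (\ref{mink}), the upper limit of the first term is therefore at most $C(L^{3\gamma-1}+L\eta')$.

By the coarea formula, $\int|\nabla m^k|$ is bounded on a fixed neighborhood of $E_k$. Together with (\ref{mink}), this bounds the upper limit of the second term of (\ref{errors}) by $C'/L'$. The constant $C'$ depends on the sets $E_k$ and the profiles, but not on $L'$. The total excess over $\int\varphi\,d\mu$ is thus at most
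\[
CL^{3\gamma-1}+C\eta'\big(L+\Hc(\Gamma_L)\big)+C'/L',
\]
where $C$ depends only on the data and $\varphi$. We choose $L$, then $\eta'$, then $L'$, and obtain (\ref{r1}).

Finally, $m=m^0$ outside a set of volume $O(\delta)$, on which $|\nabla m|=O(1/\delta)$. By (\ref{morrey}), (\ref{m0}) and the Cauchy--Schwarz inequality, $\delta\int_{\supp\varphi}|\nabla m^0|=O(\delta^{1/2})$. So (\ref{r2}) follows from Lemma \ref{crude}.
\ep

\noindent{\bf Proof of Theorem \ref{main}.} The bound (\ref{rate}) is in Lemma \ref{compact}, and $\mu$ is locally finite by Lemma \ref{lower}. Take $\varphi,\psi,\eta,m$ as in Lemma \ref{recovery}. Write $U_j=U_1+\delta w_j$, so that $w$ is bounded and takes values in $\Kc$. Multiplying $\Ac_jU_j\le\delta^{-2}q_j$ by $\varphi m_j$ and summing gives
\[
-\int\varphi\,\Delta_aU_1+\sum_j\int\varphi\,m_j\Bc_jU_j\le\delta^{-2}\int\varphi\,m\cdot q+\delta\sum_j\int\varphi\,m_j\Delta_aw_j .
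\]
We integrate the last term by parts twice and use $w\cdot\Delta_am\le\|\Delta_am\|_g$. This term is then at most
\[
\delta\int\varphi\,\|\Delta_am\|_g+C\delta\int_{\supp\varphi}(1+|\nabla m|).
\]
Since $\Bc_jU_j\to\Bc_ju$ in $L^2_{loc}$, (\ref{r1}) and (\ref{r2}) yield
\[
\int\varphi\,d\lambda\le\int\varphi\,d\mu+\eta+2\sum_j\int\varphi\,|\Bc_ju-\psi_j| .
\]
As $\eta$ and $\psi$ are arbitrary, $\lambda\le\mu$. With Lemma \ref{lower}, this shows that $u$ solves (\ref{limit}).

Let $u$ and $\tilde u$ be two bounded continuous solutions in $H^1_{loc}$. Choose measurably $j(x)\in J(x)$ maximizing $\Bc_j\tilde u(x)$. Then $\Ac_{j(x)}(u-\tilde u)\le0$, and Lemma \ref{maxp} with $k=0$ gives $u\le\tilde u$. By symmetry the solution is unique, so the whole family $U_i$ converges.
\ep

\noindent{\bf Proof of Theorem \ref{band}.} {\bf 1.} Take $j_+=i$ and $j_-=j$. Then $D=\xi\cdot a(x_0)\xi$ and $t_*^3=\frac32D(g_{ij}+g_{ji})$. Define
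\[
w_*(t)=\frac{g_{ji}-g_{ij}}2+\frac{3t_*^2t-t^3}{6D}\qquad\mbox{for }|t|\le t_*,
\]
and extend it by $g_{ji}$ on the right and by $-g_{ij}$ on the left. This is the smooth-fit solution: it is $C^1$, and $-Dw_*''=t$ on $(-t_*,t_*)$.

By {\bf (H3)}, the vectors $(g_{kj})_k$ and $(g_{ki})_k$ belong to $\Kc$. Let $\omega(t)$ be the point of the segment between them for which $\omega_j-\omega_i=w_*(t)$. Since $\int\omega_i''=0$, the integral in (\ref{defh}) equals $\int_{-t_*}^0|t|\,dt=t_*^2/2$. On the other hand, let $\pi$ pass linearly from $e_j$ to $e_i$ on $[-t_*,t_*]$. Then $\pi''$ consists of two atoms, and
\[
|\xi|\,\Ec_{x_0}(\pi)=\frac{t_*^2}6+\frac{D(g_{ij}+g_{ji})}{2t_*}=\frac{t_*^2}2 .
\]
Mollifying $\omega$ and $\pi$ and using Lemma \ref{dual}, we get $h(x_0)=t_*^2/(2|\xi|)$. The same computation applies on $\{F_i=F_j\}$ near $x_0$. So $\mu\ne0$ and $u\not\equiv0$. As $u\ge0$ is a supersolution for a mixed operator, the weak Harnack inequality gives $u>0$.

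\vspace{2mm}

\noindent{\bf 2.} By (\ref{pointwise}), $|\Delta_aU_l|\le C(\delta^{-2}+|\nabla U_l|)$ for every regime $l$. The gradient estimate on balls of radius $\delta$ gives $|\nabla U_l|\le C/\delta$.

Let $l\in\{i,j\}$, let $x$ lie in a small fixed neighborhood of $x_0$, and let $k$ be the regime that Lemma \ref{system}(b) associates with $x$ and $l$. If $k\notin\{i,j\}$ and $\eps$ is small, then near $x$
\[
-\Delta_a(U_l-U_k)\le\delta^{-2}(q_l-q_k)+C/\delta<0 .
\]
This is impossible, because $U_l-U_k$ has a maximum at $x$. So $k\in\{i,j\}$, and (\ref{pointwise}) gives $|\Delta_aU_l|\le C\delta^{-2}(|x-x_0|+\delta)$. The gradient estimate at scale $\delta^{2/3}$ now yields $|\nabla U_l|\le C\delta^{-2/3}$ on $B(x_0,\delta^{2/3})$.

\vspace{2mm}

\noindent{\bf 3.} Put $w^\eps(y)=\delta^{-1}(U_j-U_i)(x_0+\delta y)\in[-g_{ij},g_{ji}]$. For bounded $y$ and small $\eps$, Step 2 shows that $x_0+\delta y$ lies in $\Cc_j$ if $w^\eps(y)<g_{ji}$, and in $\Cc_i$ if $w^\eps(y)>-g_{ij}$. Hence, locally uniformly in $y$,
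\[
-{\rm tr}\big(a(x_0+\delta y)D^2w^\eps\big)\
\begin{cases}\ \ge\xi\cdot y-o(1)&\mbox{on }\{w^\eps<g_{ji}\},\\
\ \le\xi\cdot y+o(1)&\mbox{on }\{w^\eps>-g_{ij}\}.\end{cases}
\]
The Hessian vanishes a.e. on the two contact sets, so $w^\eps$ is bounded in $W^{2,s}_{loc}$. Any limit $w$ satisfies the same inequalities with the matrix $a(x_0)$ and no error. So does $w_*(\xi\cdot y)$.

Suppose that $w(y_0)<g_{ji}$, and that $\xi\cdot y\ge t>0$ on $B(y_0,r)$. The maximum principle for $g_{ji}-w-ct|y-y_0|^2$ on $\{w<g_{ji}\}\cap B(y_0,r)$ gives
\begin{equation}\label{nondeg}
\sup_{B(y_0,r)}(g_{ji}-w)\ge ctr^2 .
\end{equation}
The same holds for $w^\eps$ with $\eps$ small, and symmetrically at the lower obstacle.

As $w$ is bounded, (\ref{nondeg}) shows that $w=w_*(\xi\cdot y)$ outside a slab. The inequalities above make $|w-w_*(\xi\cdot y)|$ a bounded subsolution for ${\rm tr}(a(x_0)D^2)$. It vanishes by the mean value inequality on large ellipsoids. Thus $w^\eps\to w_*(\xi\cdot y)$ locally uniformly. This proves the assertion for $|\xi\cdot y|<t_*$. The other two assertions follow from (\ref{nondeg}) for $w^\eps$.
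\ep

\noindent{\bf Proof of Proposition \ref{counter}.} Let $\chi\in C_c^\infty(-1,1)$ satisfy $\chi(0)=0$ and $\chi'(0)=1$. The numbers $r_k=k^{-3/(2+\alpha)}$ are summable, so a bounded interval contains disjoint intervals $(x_k-r_k,x_k+r_k)$. The function
\[
f_1(x)=\sum_{k\ge1}r_k^{3+\alpha}\,\chi\Big(\frac{x-x_k}{r_k}\Big)
\]
belongs to $C_b^{3,\alpha}$. Here $F_1-F_2=f_1$ and $f_1'(x_k)=k^{-3}$. The computation of $h$ above gives $h(x_k)=c/k$, so $\mu$ is not locally finite.

Suppose that $U_i(x)$ stays bounded along a sequence $\eps\to0$, for some $x$ and $i$. Lemma \ref{system} still applies, and shows that $U_1,U_2$ are nonnegative and satisfy $U''\le2\rho U$ on $\R$. Such functions obey $|U'|\le\sqrt{2\rho}\,U$. So a subsequence converges locally uniformly, and in $H^1_{loc}$ by the last part of the proof of Lemma \ref{compact}. The proof of Lemma \ref{lower} uses only this convergence, Lemma \ref{system}, and the fact that the $F_i$ are $C^1$. It shows that $\mu$ is locally finite, a contradiction.
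\ep

\section*{Appendix: Proof of Lemma \ref{dual}}

Fix $x$ in a stratum. Write $z_j(t)=t^+-\theta_jt\ge0$ for $j\in J$, and $H=|\nabla p(x)|h(x)$. All maps $\pi$ below take values in the probability vectors supported by $J$. For a profile $\pi$ and $\omega\in\Omega$,
\[
\int\min_{j\in J}(z_j+D\omega_j'')\le\int(\pi\cdot z+D\pi''\cdot\omega)\le\int(\pi\cdot z+D\|\pi''\|_g).
\]
Hence $h(x)\le\inf_\pi\Ec_x(\pi)<\infty$. The choice $\omega=0$ gives $h(x)\ge0$.

For the converse, fix $R>0$. The measurable maps $\pi$ on $[-R,R]$ form a convex, weak-$*$ compact set. The $\omega\in\Omega$ with $\omega'$ supported in $(-R,R)$ form a convex set. The integral $\int_{-R}^R\pi\cdot(z+D\omega'')$ is affine and continuous in each variable. Sion's minimax theorem \cite{S} gives a map $\pi_R$ for which this integral is at most $H$ for all such $\omega$. Since $z\ge0$, a local weak-$*$ limit $\pi$ of the $\pi_R$ satisfies
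\[
\int_\R\pi\cdot z+D\sup_{\omega\in\Omega}\int_\R\pi\cdot\omega''\le H .
\]

Convolve $\pi$ with an even mollifier supported in $[-\tau,\tau]$. The supremum does not increase, because $\Omega$ is stable under convolution. The first integral changes by $O(\tau^2)$, because $z$ is linear on each half-line. We keep the name $\pi$ for the resulting smooth map.

Since $0\in\Kc$, we may test with compactly supported $\omega$, for which $\int\pi\cdot\omega''=\int\pi''\cdot\omega$. Choose a bounded measurable maximizer of $w\mapsto\pi''(t)\cdot w$ on $\Kc$, truncate it, and mollify it. This gives
\[
\int_\R(\pi\cdot z+D\|\pi''\|_g)\le H+O(\tau^2).
\]
In particular $\pi''$ is integrable. As $\pi$ is bounded, $\pi'$ tends to $0$ at $\pm\infty$.

Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. For $\pm t\ge0$, put
\[
\tilde\pi(t)=\chi(t/R)\,\pi(t)+(1-\chi(t/R))\,e_{j_\pm}.
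\]
This is a profile. We have $\tilde\pi\cdot z\le\pi\cdot z$, because $z_{j_\pm}(t)=0$ for $\pm t\ge0$. Moreover,
\[
\int\|\tilde\pi''\|_g\le\int\|\pi''\|_g+C\int_{R\le|t|\le2R}\big(R^{-1}|\pi'|+R^{-2}\big),
\]
and the last term tends to $0$ as $R\to\infty$. Letting $\tau\to0$ proves the formula.

On a stratum, $\theta_j$, $D$ and $|\nabla p|$ are continuous in $x$. So $h$ is both a supremum and an infimum of continuous functions there, and is therefore continuous.
\ep

\end{document}
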